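# The price of Kronecker structure: Limits of product strategies for conjunctive queries under differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The High-Dimensional Matrix Mechanism (HDMM) reaches large domains by measuring only queries that factor across attributes. We study the *price* of this restriction: the least total squared error of any such strategy in the matrix mechanism, divided by the least error of an unrestricted strategy. The price is unbounded even when every workload query is a conjunction over two attributes, of sizes $n_1$ and $n_2$.

With Gaussian noise, the worst-case price is $\Theta(\sqrt{n_1})$ among conjunctive workloads whose predicates on the first attribute accept at least half of its values. It is at most $16n_1^{2/3}$ for all conjunctive workloads on two attributes. The lower bound uses $n_2=2^{O(n_1\log n_1)}$; for $n_1=n_2=400^k$ we give workloads of price at least $n_1^{0.07}$. With Laplace noise, the worst-case price lies between $\Omega(n_1/\log n_1)$ and $n_1$, where the lower bound uses $n_2=n_1^{O(\log n_1)}$.

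## 1. Introduction

Statistical agencies publish large collections of counts, most of which combine conditions on several attributes: how many people are in this age group and live in that region? Differential privacy [7] protects such releases by adding noise. The matrix mechanism [2] reduces the noise by measuring a well-chosen *strategy* of queries and reconstructing the requested *workload* from the measurements.

On a multi-dimensional domain a general strategy is too large to write down. HDMM, due to McKenna, Miklau, Hay and Machanavajjhala [1], therefore represents workloads and strategies as unions of Kronecker products. Its operators $\mathsf{OPT}_\otimes$, $\mathsf{OPT}_+$ and $\mathsf{OPT}_{\mathsf M}$ search different spaces, but every query they output is a product of one function per attribute. We call such strategies *product strategies*.

There is good evidence in their favor. For a single Kronecker workload whose factors attain the SVD bound, a Kronecker strategy is optimal [1]. Later work found exactly optimal Gaussian strategies for all weighted marginals [4] and for their cyclically shift-invariant generalizations [5], and these too are product strategies. Since conjunctive queries are themselves products, one might expect that enough Kronecker terms and a good enough optimizer would always come close to the optimum.

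We show that this is false, and we bound how large the loss can be.

### Overview of approach and contributions

Our results concern the matrix mechanism, that is, non-adaptive measurement with unbiased linear reconstruction, under total squared error. The lower bounds allow any number of Kronecker terms, arbitrary real or complex factors, and exact least squares. All of our hard workloads are explicit and unweighted.

1. **An upper bound for Gaussian noise** (Theorem 1). Consider a conjunctive workload on two attributes. If each predicate on the first attribute accepts at least an $\alpha$ fraction of its $n_1$ values, the price is at most $9\sqrt{n_1/\alpha}$. Without this assumption it is at most $16n_1^{2/3}$. Neither bound depends on $n_2$ or on the number of queries.

2. **A matching lower bound** (Theorem 3). For $\alpha=1/2$ we construct workloads of price $\Omega(\sqrt{n_1})$, with $n_2=2^{O(n_1\log n_1)}$. This is our main result.

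3. **Gaps on small domains** (Theorem 2). There are 400 conjunctions on a $400\times400$ domain whose Gaussian price exceeds $1.53$. Their powers give $n=400^k$ conjunctions on an $n\times n$ domain with price at least $n^{0.07}$. On an even number $d$ of binary attributes, the Gaussian price can exceed $1.02^d$ (Example 1).

4. **Nearly tight bounds for Laplace noise** (Theorem 4). On two attributes the price is at most $n_1$. For each $k\ge2$ it can be at least $n_1^{1-1/k}/(512k)$ with $n_2\le(2n_1)^k$.

The Gaussian lower bounds share one idea. A good strategy measures what many queries have in common once, and then measures the small remainder of each query. The remainder of a conjunction can be nearly orthogonal to every product query.

### Organization

Sections 2 and 3 give background. Section 4 presents the upper bounds. Sections 5 and 6 give the Gaussian lower bounds, and Section 7 treats Laplace noise. Section 8 discusses related work and Section 9 concludes. The longer proofs are in the appendix.

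## 2. Data model and query representation

### 2.1 Notation

We write $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. Vector norms are Euclidean unless marked otherwise. We write $S^+$ for the pseudoinverse, $\mathbf 1$ for the all-ones vector, $\mathbf 1_C$ for the indicator vector of a set $C$, and $\langle W,Z\rangle=\operatorname{tr}(W^TZ)$.

### 2.2 Workloads and strategies

Unless stated otherwise there are two attributes, with domains $U$ and $V$ of sizes $n_1$ and $n_2$. The data vector $x$ counts the records equal to each tuple $(u,v)$. A query is a vector indexed by $U\times V$. A workload is a nonzero real matrix $W$ whose $m$ rows are queries.

**Definition 1 (Conjunctive workload).** A workload is *conjunctive* if its rows are $a_j\otimes b_j$, where $a_j\in\{0,1\}^U$ and $b_j$ is a vector in $\{0,1\}^V$ multiplied by a positive weight. It is *unweighted* if all weights are 1. Its *selectivity* is $\min_j\|a_j\|_1/n_1$.

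**Definition 2 (Product strategy).** A *product query* is an outer product of arbitrary vectors, one per attribute. A *product strategy* is a matrix whose rows are product queries.

Every row of a Kronecker product is a product query, and a product query is a Kronecker product with one row. Product strategies are therefore exactly the unions of Kronecker products.

## 3. Privacy background

### 3.1 The matrix mechanism

Given a factorization $W=LA$, the matrix mechanism [2] releases $L(Ax+\xi)$. The entries of $\xi$ are independent Laplace ($\mathcal K=\mathcal L$) or Gaussian ($\mathcal K=\mathcal G$) variables. Their scale is proportional to the sensitivity $\|A\|_{\mathcal K}$, which is the largest $L_1$ norm of a column of $A$ for Laplace noise and the largest $L_2$ norm for Gaussian noise.

Up to a factor depending only on the privacy parameters, the expected total squared error is $\|A\|_{\mathcal K}^2\|L\|_F^2$. For a fixed strategy $A$, the best choice of $L$ is the least squares matrix $WA^+$.

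**Definition 3 (Price).** Let
$$\mathrm{Opt}_{\mathcal K}(W)=\inf_{W=LA}\|A\|_{\mathcal K}^2\|L\|_F^2,$$
and let $\mathrm{Prod}_{\mathcal K}(W)$ be the same infimum over product strategies $A$. The *price* of $W$ is
$$\rho_{\mathcal K}(W)=\mathrm{Prod}_{\mathcal K}(W)/\mathrm{Opt}_{\mathcal K}(W).$$

The strategies we construct are real. Our lower bounds on $\mathrm{Prod}_{\mathcal K}$ also hold for complex $L$ and $A$, so they cover Fourier strategies.

**Proposition 1 (Basic rules).** *Let $\mathcal E$ be $\mathrm{Opt}_{\mathcal K}$ or $\mathrm{Prod}_{\mathcal K}$.*

- *(a) $\mathcal E(QW)\le\|Q\|_{op}^2\,\mathcal E(W)$.*
- *(b) If $\mathcal K=\mathcal G$, then $\sqrt{\mathcal E(W+W')}\le\sqrt{\mathcal E(W)}+\sqrt{\mathcal E(W')}$, where $+$ is matrix addition.*
- *(c) $\mathrm{Opt}_{\mathcal K}(W\otimes W')\le\mathrm{Opt}_{\mathcal K}(W)\,\mathrm{Opt}_{\mathcal K}(W')$.*

For (a), replace $L$ by $QL$. For (b), rescale each factorization so that $\|A\|_{\mathcal G}=\|L\|_F$, and stack the two strategies. For (c), take the Kronecker product of the factorizations.

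### 3.2 Lower bounds on error

We use the SVD bound of Li and Miklau [3] with weights on the columns, together with its optimality condition. This duality is known (see [3, 8]), and the appendix includes a short proof.

**Proposition 2 (Weighted SVD bound).** *For every diagonal $P\succeq0$ of trace 1,*
$$\|WP^{1/2}\|_*^2\le\mathrm{Opt}_{\mathcal G}(W).$$
*If $P$ maximizes the left side and $S=(WPW^T)^{1/2}$, then every column $w$ of $W$ lies in the range of $S$ and satisfies $w^TS^+w\le\operatorname{tr}S$.*

## 4. Answering conjunctive workloads with product strategies

Any strategy can be turned into a product strategy by splitting its queries on the first attribute.

**Proposition 3 (Slicing).** *If each row of $W$ is nonzero for at most $s$ values of $u$, then $\rho_{\mathcal K}(W)\le s$ for both kinds of noise. In particular, $\rho_{\mathcal K}(W)\le n_1$.*

To see this, let $W=LA$. Obtain $A_u$ from $A$ by zeroing the columns outside $\{u\}\times V$. Obtain $L_u$ from $L$ by zeroing the rows of the queries that vanish on $\{u\}\times V$. Then $W=\sum_uL_uA_u$. The stacked $A_u$ form a product strategy with the same sensitivity as $A$, and $\sum_u\|L_u\|_F^2\le s\|L\|_F^2$.

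With Gaussian noise, conjunctive workloads admit a much better bound.

**Theorem 1 (Upper bound for Gaussian noise).** *A conjunctive workload on two attributes with selectivity at least $\alpha>0$ satisfies*
$$\rho_{\mathcal G}(W)\le9\sqrt{n_1/\alpha}.$$

The proof splits the vectors $b_j$ into spectral bands. Replacing each $b_j$ by its component in one band keeps every row a product, so the band can be measured directly. It can also be measured separately for each value of $u$. We use the direct measurements in the directions where the workload is large, and the separate measurements elsewhere. The errors of all bands are charged to one nuclear norm, so no logarithmic factor appears.

**Corollary 1 (Arbitrary selectivity).** *Every conjunctive workload on two attributes satisfies $\rho_{\mathcal G}(W)\le16n_1^{2/3}$.*

Indeed, apply Proposition 3 to the rows with $\|a_j\|_1\le n_1^{2/3}$, and apply Theorem 1 with $\alpha=n_1^{-1/3}$ to the others. Proposition 1(a,b) then gives
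$$\sqrt{\mathrm{Prod}_{\mathcal G}(W)}\le\big(n_1^{1/3}+3n_1^{1/3}\big)\sqrt{\mathrm{Opt}_{\mathcal G}(W)}.$$

## 5. Lower bounds for Gaussian noise on small domains

The SVD bound applies to all strategies, so it cannot separate product strategies from the rest. We use instead a matrix that correlates with the workload but is small on every product query. It plays the role of an entanglement witness in quantum information [10].

**Lemma 1 (Witness bound).** *Let $Z$ be a complex matrix with the shape of $W$, and let $c_t\ge0$ be weights on the tuples, not all zero. Suppose that $\|Zr\|^2\le\sum_tc_t|r(t)|^2$ for every complex product query $r$. Then*
$$\mathrm{Prod}_{\mathcal G}(W)\ge\frac{|\langle W,Z\rangle|^2}{\sum_tc_t}.$$

*Proof.* Write $W=LA=\sum_i\ell_ir_i^T$, where the $r_i$ are the rows of $A$. By Cauchy–Schwarz,
$$|\langle W,Z\rangle|^2=\Big|\sum_i\ell_i^TZr_i\Big|^2\le\|L\|_F^2\sum_tc_t\sum_i|r_i(t)|^2\le\|L\|_F^2\,\|A\|_{\mathcal G}^2\sum_tc_t.\qquad\square$$

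The lemma holds for any number of attributes. It already gives a gap on two bits.

**Example 1 (Binary attributes).** Order the tuples as $00,01,10,11$. Let $W$ consist of the total $(1,1,1,1)$ and the conjunction $e=(0,0,0,1)$. The strategy with rows $(1,1,1,\frac25)$ and $\frac{\sqrt{21}}5e$ has $L_2$ sensitivity 1 and error $55/21$.

Let $h=(2,2,2,-1)$. The matrix $\left(\begin{smallmatrix}1&\sqrt2\\ \sqrt2&-1\end{smallmatrix}\right)$ has norm $\sqrt3$, so
$$|h^T(a\otimes b)|^2\le3\,(2|a_0|^2+|a_1|^2)(2|b_0|^2+|b_1|^2).$$
Let $Z$ have rows $(4h+24e)/5$ and $(-3h+32e)/5$, which are a rotation of the pair $h,8e$. Lemma 1 applies with $c=(12,6,6,67)$ and $\langle W,Z\rangle=79/5$. Hence
$$\rho_{\mathcal G}(W)\ge\frac{(79/5)^2}{91}\cdot\frac{21}{55}>1.047.$$

Now consider $W^{\otimes k}$, a set of conjunctions on $d=2k$ binary attributes. A product query factors over the $k$ pairs of attributes, so Lemma 1 applies to $Z^{\otimes k}$ and $c^{\otimes k}$. With Proposition 1(c), the price is at least $1.047^k>1.02^d$.

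The gap in Example 1 disappears if each pair of attributes is merged. The next construction has a growing gap with only two attributes.

Let $N$ be the $400\times400$ matrix indexed by the planes and points of projective 3-space over $\mathbb F_7$, with $N(j,u)=1$ if point $u$ is not on plane $j$, and $N(j,u)=0$ otherwise. Write $N_j$ for its $j$th row, and let $W_0$ have rows $N_j\otimes N_j$. Query $j$ counts the records in which neither attribute lies on plane $j$. We regard $W_0^{\otimes k}$ as a conjunctive workload on two attributes, each of which is a $k$-tuple of points.

**Theorem 2 (Attributes of equal size).** *Let $k\ge1$ and $n=400^k$. The workload $W_0^{\otimes k}$ consists of $n$ unweighted conjunctions on an $n\times n$ domain, and*
$$\rho_{\mathcal G}(W_0^{\otimes k})>1.53^k>n^{0.07}.$$

## 6. A tight lower bound for Gaussian noise

**Theorem 3 (Lower bound for Gaussian noise).** *Let $q\ge3$ be prime and let $n_1\ge2q^2$. There is an unweighted conjunctive workload $W$ with selectivity at least $1/2$, with $n_2=2^{O(q^2\log q)}$ and $m=qn_2$, such that*
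$$\mathrm{Opt}_{\mathcal G}(W)\le4mq\qquad\text{and}\qquad\mathrm{Prod}_{\mathcal G}(W)\ge\frac{m(q-3)^2}{25}.$$

For $n_1\ge32$, Bertrand's postulate supplies a prime $q\ge3$ with $\sqrt{n_1/8}<q\le\sqrt{n_1/2}$. Together with Theorem 1, this determines the worst case.

**Corollary 2.** *The supremum of $\rho_{\mathcal G}$ over two-attribute conjunctive workloads with selectivity at least $1/2$, with $n_1$ given and $n_2$ arbitrary, is $\Theta(\sqrt{n_1})$.*

The rest of this section proves Theorem 3, using two lemmas proved in the appendix.

### 6.1 The workload

Let $\Omega=\mathbb F_q^2$. By a *line* we mean one of its $q^2$ non-vertical lines. Each point lies on $q$ lines, and the $q$ lines of a given slope partition $\Omega$. For a line $C$, let $\sigma_C=\mathbf 1-2\cdot\mathbf 1_C$. Products of vectors indexed by $\Omega$ are taken entrywise.

**Lemma 2 (Labelled graph).** *There is a bipartite graph with sides $J$ and $V$, with $|V|=2^{O(q^2\log q)}$, $|J|=q|V|$ and girth greater than $18q^2$, that has the following labels. Each edge $jv$ carries a line $C_{jv}$, and each vertex $z$ carries a sign vector $\chi_z\in\{\pm1\}^\Omega$, so that:*

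1. *the edges at each $v\in V$ carry every line exactly once;*
2. *the edges at each $j\in J$ carry the $q$ lines of one slope, once each;*
3. *$\chi_j=\chi_v\,\sigma_{C_{jv}}$ for every edge $jv$.*

The second attribute has domain $V$. The first has domain $\Omega\times\{\pm1\}$, together with $n_1-2q^2$ padding values. There is one query for each $j\in J$:

- $a_j$ accepts the values $(\omega,\tau)$ with $\chi_j(\omega)=\tau$, and all padding values;
- $b_j$ accepts the $q$ neighbors of $j$.

The selectivity is at least $1/2$.

### 6.2 A good unrestricted strategy

The queries that accept a given $v$ have nearly the same predicate on the first attribute, because each $\chi_j$ differs from $\chi_v$ on a single line. For an edge $jv$, define the centered remainder
$$h_{jv}=\chi_v\,\big(\mathbf 1_{C_{jv}}-\tfrac1q\mathbf 1\big)\in\mathbb R^\Omega,$$
and set $h_{jv}=0$ for non-edges. Let $H$ be the matrix with entries $H(j;\omega,v)=h_{jv}(\omega)$, and let $B$ be the $J\times V$ adjacency matrix. Since $a_j(\omega,\tau)=(1+\tau\chi_j(\omega))/2$, property 3 gives
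$$W\big(j;(\omega,\tau),v\big)=B(j,v)\,\frac{1+\tau(1-2/q)\chi_v(\omega)}2-\tau H(j;\omega,v).\tag{1}$$
On a padding value, the entry of $W$ is $B(j,v)$.

Thus $W=BA_0+A_1$, where each column of $A_0$ has a single nonzero entry, lying in $[0,1]$, and each column of $A_1$ is zero or plus or minus a column of $H$. The first term has error at most $\|B\|_F^2=mq$.

By property 1, every column of $H$ has squared norm
$$q(1-1/q)^2+(q^2-q)/q^2=q-1.\tag{2}$$
Measuring $A_1$ directly therefore has error $m(q-1)$. Proposition 1(b) gives $\mathrm{Opt}_{\mathcal G}(W)\le4mq$.

### 6.3 Product strategies

The key step is that, after a small subspace is discarded, $H$ is small on all product queries simultaneously.

**Lemma 3 (Remainders avoid product queries).** *We have $\|H\|_{op}\le q$. Moreover, there is an orthogonal projection $\Pi$ on $\mathbb C^J$, with kernel of dimension at most $2m/q$, such that $\Pi B=0$ and*
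$$\|\Pi H(a\otimes b)\|\le5\sqrt q\,\|a\|\,\|b\|\qquad\text{for all }a\in\mathbb C^\Omega,\ b\in\mathbb C^V.$$

Apply Lemma 1 with $Z=\Pi H$ and $c_t=25q$ on the $q^2|V|=mq$ columns that have $\tau=+1$. Set $Z$ and $c$ to zero on the other columns. The first term of (1) contributes nothing to $\langle W,Z\rangle$, because $\Pi B=0$. Using (2),
$$|\langle W,Z\rangle|=\|\Pi H\|_F^2\ge\|H\|_F^2-\frac{2m}q\|H\|_{op}^2\ge mq(q-1)-2mq=mq(q-3).$$
Since $\sum_tc_t=25mq^2$, we obtain $\mathrm{Prod}_{\mathcal G}(W)\ge m(q-3)^2/25$. This proves Theorem 3.

**Remark (Sums of a few products).** Suppose each strategy query is a sum of at most $\kappa$ product queries. Expanding its restriction to $\tau=+1$ by the singular value decomposition, and applying Cauchy–Schwarz, turns the constant $5\sqrt q$ of Lemma 3 into $5\sqrt{q\kappa}$. The lower bound then drops only by a factor $\kappa$. So any strategy within a constant factor of optimal on this workload contains a query that has rank $\Omega(q)$ as an $n_1\times n_2$ matrix.

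## 7. Lower bounds for Laplace noise

Rotating the rows of a strategy does not change its $L_2$ sensitivity, but it can greatly reduce its $L_1$ sensitivity. This gives product strategies a second way to fail, and the resulting gap is larger.

Let $V$ be a vector space over $\mathbb F_2$, and assign a vector $g_u\in V$ to each $u\in U$. For every character $\varphi:V\to\{\pm1\}$, the workload contains the four conjunctions that make up the $2\times2$ table of $\varphi(g_u)$ against $\varphi(v)$. All these tables can be recovered from the histograms of $g_u$, of $v$ and of $g_u+v$. Each histogram has sensitivity 1, but the last one is expensive to obtain from product queries.

**Theorem 4 (Lower bound for Laplace noise).** *For all integers $n_1\ge2$ and $k\ge2$, there is an unweighted conjunctive workload on two attributes with $n_2\le(2n_1)^k$, at most $4n_2$ queries, and*
$$\rho_{\mathcal L}(W)\ge\frac{n_1^{1-1/k}}{512\,k}.$$

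Taking $k=\lceil\log_2n_1\rceil$ gives price $\Omega(n_1/\log n_1)$ with $n_2=n_1^{O(\log n_1)}$. Proposition 3 is therefore tight for Laplace noise up to a logarithmic factor, and Corollary 1 does not extend to Laplace noise.

## 8. Related work

**Scalable matrix mechanisms.** The closest work is HDMM [1], whose three implicit operators are all subject to our lower bounds. So are ResidualPlanner [4], whose measurements are Kronecker products once the noise is whitened, and weighted Fourier factorizations [5], which measure characters. (In [5], "product queries" names a shift-invariant class of workloads, narrower than Definition 2.) Our results show that the optimality theorems of [4, 5] cannot be extended to all conjunctive workloads by any choice of product queries, even up to a constant factor.

The bounds do not apply to HDMM's explicit operator $\mathsf{OPT}_0$ run on the flattened domain. Nor do they apply to QuerySmasher [6], which calls an unrestricted solver on each low-dimensional subworkload. They give a reason for such calls. We know of no earlier lower bound that separates all product strategies from the optimum on conjunctive workloads.

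**Lower bounds for factorizations.** The SVD bound and its refinements [3, 8] apply to unrestricted strategies. For Laplace noise on prefix sums, Arkhipov and Kalinin [15] proved tight-order bounds for factors with entries in $\{0,1\}$, and Bhowmik and Hasan [14] extended them to real factors. Our proof of Theorem 4 discards the heaviest rank-one terms of a factorization, a classical step that [14] also uses. Meyer, Swartworth and Woodruff [16] prove lower bounds for Kronecker-structured matrix-vector queries, where the cost is the number of queries.

**Entanglement.** The Gram matrix of a product strategy is an unnormalized separable state, and Lemma 1 adapts entanglement witnesses [10]. Inequality (4) below is a case of the majorization theorem of Nielsen and Kempe [9]. Large subspaces far from all product vectors are known to exist [17]. The additional difficulty here is to make such a subspace dominate the error of a workload that consists of 0/1 product queries.

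## 9. Discussion and conclusions

A workload can be a union of Kronecker products while every near-optimal strategy for it lies outside that class. On such workloads, no improvement to the optimizer or to the least squares step closes the gap. For two attributes, we determined the worst-case loss up to a constant factor for Gaussian noise with selectivity at least $1/2$, and up to a logarithmic factor for Laplace noise.

These are worst-case results with unoptimized constants, and they do not conflict with the small gaps reported in [1] for Gaussian noise on practical workloads. Three questions remain open.

1. Without a selectivity assumption, we only place the Gaussian exponent between $1/2$ and $2/3$.
2. For attributes of equal size, we only place it between $0.07$ and $2/3$.
3. We do not know whether the logarithmic loss in the Laplace bound is necessary.

## References

[1] R. McKenna, G. Miklau, M. Hay, A. Machanavajjhala. HDMM: Optimizing error of high-dimensional statistical queries under differential privacy. arXiv:2106.12118, 2021.

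[2] C. Li, G. Miklau, M. Hay, A. McGregor, V. Rastogi. The matrix mechanism: optimizing linear counting queries under differential privacy. *VLDB Journal*, 2015.

[3] C. Li, G. Miklau. Optimal error of query sets under the differentially-private matrix mechanism. *ICDT*, 2013.

[4] Y. Xiao, G. He, D. Zhang, D. Kifer. An optimal and scalable matrix mechanism for noisy marginals under convex loss functions. *NeurIPS*, 2023.

[5] C. J. Lebeda, A. Nikolov, H. Tang. Weighted Fourier factorizations: Optimal Gaussian noise for differentially private marginal and product queries. arXiv:2512.21499, 2025.

[6] G. He, Y. Xiao, J. Bai, X. Gu, Z. Ding, W. Yin, D. Kifer. Accurate and scalable matrix mechanisms via divide and conquer. arXiv:2604.00868, 2026.

[7] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[8] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850, 2023.

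[9] M. A. Nielsen, J. Kempe. Separable states are more disordered globally than locally. *Physical Review Letters*, 2001.

[10] M. Horodecki, P. Horodecki, R. Horodecki. Separability of mixed states: necessary and sufficient conditions. *Physics Letters A*, 1996.

[11] G. A. Margulis. Explicit constructions of graphs without short cycles and low density codes. *Combinatorica*, 1982.

[12] B. D. McKay. The expected eigenvalue distribution of a large regular graph. *Linear Algebra and its Applications*, 1981.

[13] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 1986.

[14] A. Bhowmik, M. Hasan. Costs of arbitrary real matrix factorizations for pure-DP continual counting. arXiv:2607.28703, 2026.

[15] P. Arkhipov, N. P. Kalinin. Improved error bounds for pure differentially private continual counting via matrix factorization. arXiv:2607.08963, 2026.

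[16] R. A. Meyer, W. Swartworth, D. P. Woodruff. Understanding the Kronecker matrix-vector complexity of linear algebra. arXiv:2502.08029, 2025.

[17] P. Hayden, D. W. Leung, A. Winter. Aspects of generic entanglement. *Communications in Mathematical Physics*, 2006.

## Appendix A. Missing proofs

### A.1 Proof of Proposition 2

If $W=LA$, then
$$\|WP^{1/2}\|_*\le\|L\|_F\|AP^{1/2}\|_F\le\|L\|_F\|A\|_{\mathcal G}.$$

Now let $P$ be a maximizer, so that the maximum nuclear norm is $\operatorname{tr}S$. Moving a fraction $\eta$ of the weight to the column $w$ changes the nuclear norm to
$$f(\eta)=\operatorname{tr}\big((1-\eta)S^2+\eta ww^T\big)^{1/2}.$$

Suppose $w$ is outside the range of $S$. For $\eta\le1/2$, the matrix under the root dominates both $(1-\eta)S^2$ and $\eta(S^2+ww^T)$, and the latter has larger rank than $S$. Hence $f(\eta)\ge\sqrt{1-\eta}\operatorname{tr}S+c\sqrt\eta$ for some $c>0$. This exceeds $f(0)$ for small $\eta$, a contradiction.

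So $w$ lies in the range of $S$, and $f'(0)=\frac12(w^TS^+w-\operatorname{tr}S)$. Maximality gives $f'(0)\le0$. $\square$

### A.2 Proof of Theorem 1

Let $B$ be the $m\times n_2$ matrix with rows $b_j$, and write $B_v$ for its columns. Let $D_u$ be the diagonal matrix with entries $a_j(u)$. Column $(u,v)$ of $W$ is $D_uB_v$.

Apply Proposition 2 to $B$. It gives $P$ and $S=(BPB^T)^{1/2}$ such that every $B_v$ lies in the range of $S$ and $B_v^TS^+B_v\le\operatorname{tr}S$. Define $R\succeq0$ by
$$R^2=\sum_uD_uS^2D_u=W(I\otimes P)W^T.$$
Applying Proposition 2 to $W$ with weights $(I\otimes P)/n_1$ gives
$$(\operatorname{tr}R)^2\le n_1\,\mathrm{Opt}_{\mathcal G}(W).\tag{3}$$

**Step 1: comparing $S$ with $R$.** We claim that
$$\operatorname{tr}S\le\operatorname{tr}R/\sqrt{\alpha n_1}.\tag{4}$$
Let $\Lambda$ be the diagonal matrix with entries $\|a_j\|\ge\sqrt{\alpha n_1}$. Put $E_u=\Lambda^{-1}D_u$, so that $\sum_uE_u^2=I$. Let $\{y_i\}$ be an orthonormal eigenbasis of $X=\sum_uE_uS^2E_u$.

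Since $\sum_u\|E_uy_i\|^2=1$, Cauchy–Schwarz gives
$$\sum_uy_i^TE_uSE_uy_i\le\Big(\sum_u\|SE_uy_i\|^2\Big)^{1/2}=(y_i^TXy_i)^{1/2}.$$
Summing over $i$ yields $\operatorname{tr}S\le\operatorname{tr}X^{1/2}$. Finally,
$$\operatorname{tr}X^{1/2}=\|\Lambda^{-1}W(I\otimes P)^{1/2}\|_*\le\operatorname{tr}R/\sqrt{\alpha n_1},$$
which proves (4).

**Step 2: splitting the workload.** For an integer $t$, let $\Pi_t$ be the spectral projection of $S$ for $[2^t,2^{t+1})$. Let $Q_t$ be the spectral projection of $R$ for $[2^t,\infty)$. Sums over $t$ run over the finitely many values with $\Pi_t\ne0$.

Let $W_t$ have columns $D_u\Pi_tB_v$. Its $j$th row is the outer product of $a_j$ with the $j$th row of $\Pi_tB$, so $W_t$ is a product strategy. Since $B_v$ lies in the range of $S$, we have $\sum_tW_t=W$. Write $W=W'+W''$, where
$$W'=\sum_tQ_tW_t,\qquad W''=\sum_t(I-Q_t)W_t.$$
Let $\lambda_i$ and $z_i$ be the eigenvalues and orthonormal eigenvectors of $R$.

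**Step 3: answering $W'$.** Stack the matrices $2^{-t/2}W_t$, and reconstruct with the blocks $2^{t/2}Q_t$. Column $(u,v)$ of this strategy has squared norm at most
$$\sum_t2^{-t}\|\Pi_tB_v\|^2\le2B_v^TS^+B_v\le2\operatorname{tr}S.$$
The reconstruction matrix has squared Frobenius norm
$$\sum_t2^t\operatorname{rank}Q_t=\sum_i\ \sum_{t:\,2^t\le\lambda_i}2^t\le2\operatorname{tr}R.$$
Hence $\mathrm{Prod}_{\mathcal G}(W')\le4\operatorname{tr}S\operatorname{tr}R$.

**Step 4: answering $W''$.** Use the Kronecker strategy $I\otimes\big((S^+)^{1/2}B\big)$, whose squared sensitivity is at most $\operatorname{tr}S$. Reconstruct from its $u$th block with
$$L_u=\sum_t(I-Q_t)D_u\Pi_tS^{1/2}.$$
This is valid because $L_u(S^+)^{1/2}B_v$ equals column $(u,v)$ of $W''$.

The terms of $L_u$ have orthogonal row spaces, and $\Pi_tS\preceq2^{-t}\Pi_tS^2$. Put $G_t=\sum_uD_u\Pi_tS^2D_u$, so that $G_t\succeq0$ and $\sum_tG_t=R^2$. Then
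$$\begin{aligned}\sum_u\|L_u\|_F^2&\le\sum_t2^{-t}\operatorname{tr}\big((I-Q_t)G_t\big)\\&=\sum_i\ \sum_{t:\,2^t>\lambda_i}2^{-t}z_i^TG_tz_i\\&\le\sum_{i:\,\lambda_i>0}\lambda_i^{-1}z_i^TR^2z_i=\operatorname{tr}R.\end{aligned}$$
Indices with $\lambda_i=0$ contribute nothing, since $G_t\preceq R^2$. Hence $\mathrm{Prod}_{\mathcal G}(W'')\le\operatorname{tr}S\operatorname{tr}R$.

Combining the two parts by Proposition 1(b), and then using (4) and (3),
$$\mathrm{Prod}_{\mathcal G}(W)\le9\operatorname{tr}S\operatorname{tr}R\le\frac{9(\operatorname{tr}R)^2}{\sqrt{\alpha n_1}}\le9\sqrt{n_1/\alpha}\;\mathrm{Opt}_{\mathcal G}(W).\qquad\square$$

### A.3 Proof of Theorem 2

Each plane has 57 points, each point lies on 57 planes, and two distinct points lie on 8 common planes. So every row and column of $N$ has 343 ones, and two distinct columns share $400-2\cdot57+8=294$ ones.

Let $Q=\mathbf 1\mathbf 1^T/400$ and $F=N-343Q$. Then $F\mathbf 1=0$ and $F^TF=49(I-Q)$.

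**Unrestricted strategies.** Each column of $W_0$ has 294 or 343 ones. Write $W_0=Q\cdot QW_0+(I-Q)\cdot(I-Q)W_0$, and read each term as a factorization. Proposition 1(b) gives
$$\sqrt{\mathrm{Opt}_{\mathcal G}(W_0)}\le\frac{343}{20}+\sqrt{399\cdot\frac{294\cdot106}{400}}<193.5.$$
By Proposition 1(c), $\mathrm{Opt}_{\mathcal G}(W_0^{\otimes k})<193.5^{2k}$.

**Product strategies.** Let $Z_0$ have rows $F_j\otimes\mathbf 1+\mathbf 1\otimes F_j$, where $F_j$ is row $j$ of $F$. Then
$$\langle W_0,Z_0\rangle=2\cdot343\,\|F\|_F^2=2\cdot343\cdot49\cdot399.$$

For $T\subseteq\{1,\dots,k\}$, let $F_T$ be the Kronecker product with $F$ in the positions of $T$ and $\mathbf 1^T$ elsewhere. Let $Q_T$ be the Kronecker product with $I-Q$ in the positions of $T$ and $Q$ elsewhere. The $Q_T$ are orthogonal projections that sum to the identity, and
$$\|F_Ta\|=7^{|T|}\,20^{k-|T|}\,\|Q_Ta\|\qquad\text{for all }a\in\mathbb C^n.$$

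Expand $Z_0^{\otimes k}$ into $2^k$ terms. The term indexed by $T$ sends $a\otimes b$ to a permutation of $F_Ta\otimes F_{T^c}b$. By the triangle inequality and Cauchy–Schwarz,
$$\|Z_0^{\otimes k}(a\otimes b)\|\le140^k\sum_T\|Q_Ta\|\,\|Q_{T^c}b\|\le140^k\|a\|\,\|b\|.$$
Lemma 1, with $c_t=140^{2k}$ on all $400^{2k}$ tuples, gives
$$\mathrm{Prod}_{\mathcal G}(W_0^{\otimes k})\ge\Big(\frac{2\cdot343\cdot49\cdot399}{140\cdot400}\Big)^{2k}>239.49^{2k}.$$
Finally, $(239.49/193.5)^2>1.53>400^{0.07}$. $\square$

### A.4 Proof of Lemma 2

We first find a finite group $\Gamma$ with one element $\gamma_C$ per line, such that no nonempty reduced word of length at most $18q^2$ in these elements is the identity. We follow Margulis [11].

By Sanov's theorem, $X=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $Y=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a free group. The conjugates $X^iYX^{-i}$ for $1\le i\le q^2$ are then free generators of a subgroup. They and their inverses have operator norm at most $27q^4$.

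A nonempty reduced word of length at most $18q^2$ in these conjugates is therefore a non-identity integer matrix with entries of magnitude at most $K=(27q^4)^{18q^2}$. It remains different from the identity modulo $2K$. Take $\Gamma=SL_2(\mathbb Z/2K\mathbb Z)$, and let the $\gamma_C$ be the images of the conjugates. Then $|\Gamma|=2^{O(q^2\log q)}$.

Now let
$$V=\Gamma\times\{\pm1\}^\Omega,\qquad J=\mathbb F_q\times\Gamma\times\{\pm1\}^\Omega.$$
The sign vector of a vertex is its last coordinate. For each $(\gamma,\chi)\in V$ and each line $C$, add an edge labelled $C$ from $(\gamma,\chi)$ to $(\operatorname{slope}(C),\,\gamma\gamma_C,\,\chi\sigma_C)$. Properties 1–3 hold by construction.

Edges that share a vertex have different labels. A cycle of length $\ell$, including a double edge, therefore gives a reduced relation $\gamma_{C_1}\gamma_{C_2}^{-1}\cdots\gamma_{C_\ell}^{-1}=1$. Hence $\ell>18q^2$. $\square$

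### A.5 Proof of Lemma 3

**Step 1: bounds at each vertex.** We claim that for every $a\in\mathbb C^\Omega$, $v\in V$ and $j\in J$,
$$\sum_{j'}|h_{j'v}^Ta|^2\le q\|a\|^2,\qquad\sum_{v'}|h_{jv'}^Ta|^2\le4q\|a\|^2.\tag{5}$$

For the first bound, let $f$ be $\chi_va$ minus its mean. By property 1 the sum equals $\sum_C|\mathbf 1_C^Tf|^2$. Adding the vertical lines can only increase it. In the full affine plane, each point lies on $q+1$ lines and each pair of points lies on one. The enlarged sum is thus $q\|f\|^2+|\mathbf 1^Tf|^2=q\|f\|^2\le q\|a\|^2$.

For the second bound, property 3 gives, for each edge $jv$,
$$h_{jv}=-\chi_j\Big(\big(1-\tfrac2q\big)\mathbf 1_{C_{jv}}+\tfrac1q\mathbf 1\Big).$$
Put $f=\chi_ja$. By property 2, the $q$ lines at $j$ partition $\Omega$. The vector of the $q$ numbers $\mathbf 1_{C_{jv}}^Tf$ therefore has norm at most $\sqrt q\|a\|$. So does the vector consisting of $q$ copies of $\mathbf 1^Tf/q$. The triangle inequality gives the claim.

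**Step 2: the operator norm.** Split a vector $y$ indexed by $\Omega\times V$ into blocks $y_v$. Each $j$ has $q$ neighbors, so Cauchy–Schwarz and (5) give
$$\|Hy\|^2\le q\sum_v\sum_j|h_{jv}^Ty_v|^2\le q^2\|y\|^2.$$

**Step 3: few large singular values for a fixed $a$.** Let $M_a$ be the $J\times V$ matrix with entries $h_{jv}^Ta$. It is linear in $a$, it is supported on the edges of the graph, and $H(a\otimes b)=M_ab$. Fix a unit vector $a$. By (5), the columns of $M_a$ have norm at most $\sqrt q$ and its rows have norm at most $2\sqrt q$.

The restriction of $M_a$ to the edges of any rooted subtree has operator norm at most $3\sqrt q$. To see this, split the edges according to the side on which the child lies.

- The edges whose child is in $V$ form a matrix with at most one nonzero entry per column. Its rows have disjoint supports, so its norm is at most $2\sqrt q$.
- The other edges form a matrix with at most one nonzero entry per row, so its norm is at most $\sqrt q$.

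We now count closed walks, as in [12]. Let $k=9q^2$. The $j$th diagonal entry of $(M_aM_a^*)^k$ is a sum over closed walks of length $2k$ from $j$. These walks stay within distance $k$ of $j$. The vertices within that distance induce a tree, since the graph is bipartite with girth greater than $2k$. The entry is unchanged if we restrict $M_a$ to this tree, so it is at most $(3\sqrt q)^{2k}$.

Therefore $\operatorname{tr}(M_aM_a^*)^k\le m(3\sqrt q)^{2k}$. It follows that $M_a$ has at most $m(3/4)^{18q^2}$ singular values greater than $4\sqrt q$.

**Step 4: all $a$ at once.** By the standard volume bound, the unit sphere of $\mathbb C^\Omega$ has a $\frac15$-net of size at most $11^{2q^2}$. For each $a$ in the net, collect the left singular vectors of $M_a$ whose singular values exceed $4\sqrt q$. The total number of vectors collected is at most
$$m\big(121\cdot(3/4)^{18}\big)^{q^2}\le m\cdot0.7^{\,q^2}\le m/q.$$
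Let $\Pi$ project onto the orthogonal complement of these vectors and of the $m/q$ columns of $B$. Its kernel has dimension at most $2m/q$, and $\Pi B=0$.

For $a$ in the net we have $\|\Pi M_a\|_{op}\le4\sqrt q$. Let $\mu$ be the maximum of $\|\Pi M_a\|_{op}$ over all unit vectors $a$. Linearity gives $\mu\le4\sqrt q+\mu/5$, so $\mu\le5\sqrt q$. $\square$

### A.6 Proof of Theorem 4

**Step 1: the vectors $g_u$.** We use the BCH construction of limited independence [13]. Let $\mathbb F$ be a field of characteristic 2 with $n_1<|\mathbb F|\le2n_1$. Identify $U$ with a set of nonzero elements of $\mathbb F$, and put
$$V=\mathbb F^k,\qquad g_u=(u,u^3,\dots,u^{2k-1}).$$
No nonempty set of at most $2k$ of the $g_u$ sums to zero. Otherwise, by repeated squaring, the power sums of the corresponding field elements would vanish in all degrees $1,\dots,2k$. This contradicts the invertibility of a Vandermonde matrix.

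**Step 2: reduction to one histogram.** The queries described in Section 7 are
$$\tfrac14\big(1+\tau\varphi(g_u)\big)\big(1+\tau'\varphi(v)\big),\qquad\tau,\tau'\in\{\pm1\}.$$
For each $\varphi$, an orthogonal $4\times4$ matrix turns these into the rows $\frac12$, $\frac12\varphi(g_u)$, $\frac12\varphi(v)$ and $\frac12\varphi(g_u+v)$. The character table of $V$ is $\sqrt{n_2}$ times an orthogonal matrix. Hence, for some orthogonal matrix $O$,
$$W=\frac{\sqrt{n_2}}2\;O\begin{bmatrix}E_0\\E_1\\E_2\\E\end{bmatrix}.$$
Here each block has $n_2$ rows and a single 1 in column $(u,v)$, located in row $0$, $g_u$, $v$ and $g_u+v$ respectively.

The stacked blocks have $L_1$ sensitivity 4. Using them as the strategy gives the first bound below, and Proposition 1(a) gives the second:
$$\mathrm{Opt}_{\mathcal L}(W)\le16n_2^2,\qquad\mathrm{Prod}_{\mathcal L}(W)\ge\frac{n_2}4\,\mathrm{Prod}_{\mathcal L}(E).\tag{6}$$

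**Step 3: the action of $E$ on product queries.** We claim that every complex $r=a\otimes b$ satisfies
$$\|Er\|\le\sqrt k\,\|r\|^{1-1/k}\,\|r\|_1^{1/k}.\tag{7}$$
Put $\hat a(\varphi)=\sum_ua(u)\varphi(g_u)$ and $\hat b(\varphi)=\sum_vb(v)\varphi(v)$. Take $L^p$ norms with respect to a uniformly random character $\varphi$. The vector $Er$ is a convolution, so Parseval's identity and Hölder's inequality give
$$\|Er\|=\|\hat a\hat b\|_{L^2}\le\|\hat a\|_{L^{2k}}\,\|\hat b\|_{L^{2k/(k-1)}}.$$

Expand $\mathbb E|\hat a|^{2k}$ as a sum over $2k$-tuples of indices. By Step 1, only tuples in which every index occurs an even number of times survive. Each such tuple is constant on the pairs of some perfect matching of the $2k$ positions. Thus
$$\mathbb E|\hat a|^{2k}\le(2k-1)!!\,\|a\|^{2k}\le k^k\|a\|^{2k}.$$
For the other factor,
$$\|\hat b\|_{L^{2k/(k-1)}}\le\|\hat b\|_{L^2}^{1-1/k}\|\hat b\|_{L^\infty}^{1/k}\le\|b\|^{1-1/k}\|b\|_1^{1/k}.$$
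Since $\|a\|\le\|a\|^{1-1/k}\|a\|_1^{1/k}$, inequality (7) follows.

**Step 4: the lower bound.** Let $E=LA=\sum_i\ell_ir_i^T$, where $A$ is a product strategy scaled so that $\|A\|_{\mathcal L}=1$. Write $\Phi=\|L\|_F^2$ for its error. All entries of $A$ have magnitude at most 1, so
$$\sum_i\|r_i\|^2\le\sum_i\|r_i\|_1\le n_1n_2.$$

Call $i$ *light* if $\|\ell_i\|^2\le2\Phi/n_2$, and *heavy* otherwise. Fewer than $n_2/2$ indices are heavy. Let $\Pi$ project onto the orthogonal complement of the heavy $\ell_i$. Since $EE^T=n_1I$,
$$\frac{n_1n_2}2\le\operatorname{tr}(\Pi EE^T)=\sum_i(Er_i)^T\Pi\ell_i\le\sum_{i\text{ light}}\|\ell_i\|\,\|Er_i\|.$$
By (7) and Hölder's inequality, the last sum is at most
$$\sqrt k\,\Big(\sum_i\|\ell_i\|\|r_i\|\Big)^{1-1/k}\Big(\sum_{i\text{ light}}\|\ell_i\|\|r_i\|_1\Big)^{1/k}.$$
The first of these sums is at most $\sqrt{\Phi n_1n_2}$ by Cauchy–Schwarz. The second is at most $\sqrt{2\Phi/n_2}\;n_1n_2=\sqrt{2n_1}\sqrt{\Phi n_1n_2}$. Therefore
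$$\frac{n_1n_2}2\le\sqrt{k\,\Phi\,n_1n_2}\;(2n_1)^{1/(2k)},\qquad\text{so}\qquad\Phi\ge\frac{n_1n_2}{4k\,(2n_1)^{1/k}}.$$
Combining this with (6),
$$\rho_{\mathcal L}(W)\ge\frac{n_1}{256\,k\,(2n_1)^{1/k}}\ge\frac{n_1^{1-1/k}}{512\,k}.\qquad\square$$
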